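# Distributed Frequency Control on Square Grids Under Random Communication Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the expected steady-state cost of consensus-based frequency control when each communication link fails independently with a small probability $q$. We use the linearized swing dynamics on a periodic square grid of $n$ nodes, with equal susceptances, equal quadratic costs and fixed gains. The optimal response to a unit load step has normalized cost $1/n$. We prove that if the communication network copies the power grid and $n\ge q^{-4}\log^{11}(1/q)$, then the expected cost is asymptotic to $1/(4\log(1/q))$ as $q\to0$.

Next, we show that on the same grids the cost drops when communication links are deleted. If the side of the grid is a power of two, a single path through all nodes costs $O(q\log^2(1/q))$. Cutting the network into disconnected cells, of a size chosen according to $q$, costs $O(q^2/\log(1/q))$. We prove that under this control law no network with at most four links per node is better than the cells by more than a constant factor.

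## I. Introduction

After a change in load, a power grid must restore its nominal frequency, and it should divide the extra generation among its nodes at least cost. Consensus-based control does both without a control center. Each node integrates its own frequency deviation and averages its marginal cost with its neighbors in a communication network. It is shown in [2] and [3] that this reaches the optimal dispatch when that network is connected.

In [1], Parandehgheibi, Turitsyn and Modiano observe that a disconnected network still restores the frequency, but can lose optimality. In their ten-node example, one failed link raises the cost from 23.27 to 35.69. They propose a repair based on line flows for a single failure, and test an extension to several failures by simulation. In [4], Zhang and Modiano bound the excess cost without communication in terms of the gain and the algebraic connectivity of the grid. They also identify links whose failure is especially harmful.

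Other works consider the dynamics. In [5], the authors give stability conditions under delays and switching topologies, and in [6] the authors treat denial-of-service events. In [7], the authors show that measurement noise limits this control on large lattices, and that a better connected communication network is a remedy.

A designer, however, knows only how often links fail, and not which ones will. This raises two questions that, to our knowledge, have not been studied. What is the expected cost under random failures? Which communication network minimizes it?

We answer both for the unmodified consensus control on a large homogeneous square grid, as the failure probability $q$ tends to zero. The natural design is the mesh, with a link along every power line. It keeps almost all nodes connected, and isolates a given node only with probability $q^4$. Nevertheless, once the grid is large enough to contain many isolated nodes, its cost is about $1/(4\log(1/q))$. A path with half as many links does far better. The best order of cost with four links per node is $q^2/\log(1/q)$, and it is attained by a network that is disconnected on purpose. This resembles the Braess paradox for power lines [8], but here the power grid is fixed and only the communication network changes.

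Two of our tools come from other fields. Replacing many small absorbers by a uniform one is classical in the "crushed ice" problem [9], and our trial solution follows the point-interaction approximation used there [10]. Our lower bound adapts the martingale argument of Aizenman, Kesten and Newman for percolation [11]; see also [12].

Section II describes the model, and Section III computes the steady state. Section IV treats the mesh, and Section V treats the path and the cells. Section VI gives the lower bound, and Section VII concludes. The longer proofs are in the appendices.

## II. System Model

Let the power grid be the torus $\mathbb T_N=(\mathbb Z/N\mathbb Z)^2$, with $N\ge3$ and $n=N^2$ nodes. Each node is joined to its four nearest nodes by *lines* of susceptance $B>0$. Node $j$ has arbitrary inertia $M_j>0$ and droop coefficient $D_j>0$. Its frequency deviation $\omega_j$ and the flows $f_{jk}$ obey

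$$M_j\dot\omega_j=-D_j\omega_j+p_j+u_j-\sum_k f_{jk},\qquad \dot f_{jk}=B(\omega_j-\omega_k).\tag{1}$$

Here $p_j$ is the unadjustable power, and $u_j$ is the adjustable power, which costs $\frac12Cu_j^2$.

The communication network is a simple graph on the same nodes, whose edges we call *links*. Each link fails independently with probability $q$ and stays failed. The control is the one analyzed in [1]:

$$C\dot u_i=-\omega_i-C\sum_j(Cu_i-Cu_j),\tag{2}$$

where the sum runs over the surviving links at $i$.

All variables start at zero. After the failures, a unit load step $p=-\delta_y$ occurs at a uniformly random node $y$. Let $u^y$ be the resulting steady-state value of $u$. We study the normalized expected cost

$$J=\frac1n\sum_y\mathbb E|u^y|^2 .$$

The entries of $u^y$ sum to one, so $|u^y|^2\ge1/n$, with equality at the optimal dispatch. One can read $1/J$ as the number of nodes that effectively share the load.

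Let $\gamma=1/(BC)$ and $r=1/\gamma$. We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ that depends only on $\gamma$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constants in $O(\cdot)$, and the threshold meant by "small $q$", also depend only on $\gamma$. Distances between nodes are taken in the maximum norm, and $1_S$ denotes both the indicator of $S$ and multiplication by it.

Let $L$ be the unweighted Laplacian of the grid, and let $\mathcal E(\phi)=\phi^TL\phi$. Let $\mathcal E_Q(\phi)$ be the part of this sum of squared differences that comes from lines inside $Q$, and let $\bar\phi_Q$ be the average of $\phi$ on $Q$. We use four standard facts about the square lattice.

- **(F1)** On a rectangle $Q$ with sides at most $t$, we have $\sum_Q(\phi-\bar\phi_Q)^2\lesssim t^2\mathcal E_Q(\phi)$.
- **(F2)** For $x,y$ in a square $Q$ of side $t$, we have $(\phi(x)-\phi(y))^2\lesssim\log(2+t)\,\mathcal E_Q(\phi)$.
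- **(F3)** For $2\le d<N/2$, there is a function $0\le\psi_x\le1$ with $\psi_x(x)=1$ that vanishes at distance $d$ or more from $x$ and has $\mathcal E(\psi_x)\lesssim1/\log d$.
- **(F4)** On $\mathbb T_R$, for $1/R\le m\le1$, the function $Y=(L+m^2)^{-1}\delta_0$ satisfies

$$Y(0)=\frac{\log m^{-2}}{4\pi}+O(1),\qquad m^2|Y|^2=\frac1{4\pi}+O\Big(m+\frac1{mR}\Big).$$

The first three are the Poincaré inequality and the two logarithmic bounds on effective resistance. The last follows by integration by parts, since for $t\le8$ the fraction of eigenvalues of $L$ in $[0,t]$ is $t/(4\pi)+O(t^2+\sqrt t/R+R^{-2})$.

## III. Steady State under Link Failures

By a *component* we mean a connected component of the surviving communication network. A node is *isolated* if it forms a component by itself. Let $\Pi$ be the orthogonal projection that averages over each component, and define

$$H=L+\gamma\Pi,\qquad G=H^{-1},\qquad U=\gamma\Pi G.$$

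The matrix $H$ is positive definite, because $\Pi$ preserves constants.

**Lemma 1.** *Under (1) and (2), $\omega\to0$ and $u\to U\delta_y$. Hence $nJ=\mathbb E\|U\|_F^2$.*

*Proof.* Let $\theta=-B\int_0^t\omega$, so that $M\dot\omega=-D\omega-\delta_y+u+L\theta$. Summing (2) over each component gives the invariant $\Pi u=\gamma\Pi\theta$.

Let $\hat\theta=\theta-G\delta_y$ and $\hat u=u-U\delta_y$, and let $L_c$ be the Laplacian of the surviving links. The function

$$V=\tfrac12\omega^TM\omega+\tfrac1{2B}\mathcal E(\hat\theta)+\tfrac C2|\hat u|^2$$

is positive definite on the invariant subspace $\Pi\hat u=\gamma\Pi\hat\theta$. Moreover, $\dot V=-\omega^TD\omega-C^2\hat u^TL_c\hat u$. On a trajectory with $\dot V\equiv0$, we have $\omega=0$, $\hat u=\gamma\Pi\hat\theta$ and $L\hat\theta+\hat u=0$. Thus $\hat\theta=\hat u=0$, and LaSalle's principle applies. ∎

From now on, $\theta=G\delta_y$ and $u=\gamma\Pi\theta$ denote steady states. They satisfy

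$$L\theta=\delta_y-u,\qquad \mathcal E(\theta)+r|u|^2=\theta(y).\tag{3}$$

If a square of side $t$ contains $y$ and a nonempty set $S$, then (F2) and (3) give $\theta(y)\le|\bar\theta_S|+K\sqrt{\log(2+t)\,\theta(y)}$. Therefore

$$\theta(y)\lesssim|\bar\theta_S|+\log(2+t).\tag{4}$$

If $S$ is a component, then $|\bar\theta_S|\le\sqrt{r\theta(y)}$, and the first term in (4) can be dropped. We also use the following fact, which is checked by differentiation:

$$\text{if } f=\Pi f,\text{ then }\gamma Gf\text{ minimizes }\ \mathcal E(\phi)+\gamma|\Pi\phi-f|^2.\tag{5}$$

**Example.** Suppose that one node $x$ is isolated and all others are connected. Let $z=\delta_x-\frac1n\mathbf 1$. Then $u=\frac1n\mathbf 1+\alpha z$, and the identity $z^Tu=\gamma z^T\theta$ gives

$$\alpha=\frac{L^+_{xy}}{L^+_{xx}+r(1-1/n)},$$

where $L^+$ is the pseudoinverse of $L$. The eigenvalues of $L$ give $L^+_{xx}\asymp\log n$ and $\frac1n\sum_y(L^+_{xy})^2\asymp1$. Thus, in the mesh, four failed links raise the average cost from $1/n$ to order $1/\log^2n$.

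## IV. Cost of the Mesh

In this section, the communication network has a link along every power line.

**Theorem 1.** *Let $\Lambda=4\log(1/q)$. For small $q$ and every $n\ge q^{-4}\log^{11}(1/q)$, the mesh has*

$$J=\frac{1+O(\Lambda^{-1/4})}{\Lambda}.$$

*Proof.* See Appendix A. ∎

The leading term does not depend on the size of the grid or on the fixed value of $\gamma$.

The mechanism is as follows. A component responds only to its average phase, so a very large component has almost no local effect. The phase disturbance therefore spreads until isolated nodes absorb it. These have density $\rho=q^4$. Each acts as a conductance of about $4\pi/\Lambda$ to ground, because the resistance of the surrounding grid is logarithmic. The disturbance thus covers an area of order $\Lambda/\rho$, which contains only of order $\Lambda$ isolated nodes.

The same law holds when the failures occur at the nodes, however many links there are.

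**Corollary 1.** *Suppose instead that each node is cut off independently with probability $\rho$, and that all other nodes remain connected. Let $\Lambda=\log(1/\rho)$. For small $\rho$ and $n\ge\Lambda^{11}/\rho$, we have $J=(1+O(\Lambda^{-1/4}))/\Lambda$.*

*Proof.* In Appendix A, take $X$ to be the set of nodes of $Q$ that are cut off. Then (A2) and (A3) imply (A1), and the rest of the proof is unchanged. ∎

## V. Cost of Sparser Networks

The explanation above suggests that components of moderate size protect the isolated nodes better than one giant component does. We confirm this for two subnetworks of the mesh.

### A. A Single Path

Let $N$ be a power of two. The Hilbert path visits every node once and uses only links of the mesh. For each $i$, its successive blocks of $4^i$ nodes fill squares of side $2^i$, and consecutive squares share a side.

**Theorem 2.** *For small $q$, and $N$ a power of two with $n\ge q^{-2}$, the Hilbert path has $J\lesssim q\log^2(1/q)$.*

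*Proof.* For each component $S$, let $\phi_S=\gamma G1_S/\sqrt{|S|}$. Then $\|U\|_F^2=\sum_S|\phi_S|^2$. Since $H\succeq\gamma\Pi$, we have $|\Pi\phi_S|\le1$.

The component $S$ is an interval of the path, so it contains a square with at least $|S|/8$ nodes. In (5), use a tent function supported on this square with sum $\sqrt{|S|}$. This gives $\mathcal E(\phi_S)\lesssim1/|S|$.

It remains to bound $\sum_S|(I-\Pi)\phi_S|^2$. Let $w$ be the least power of four exceeding $3q^{-1}\log(1/q)$. Each component with at most $w$ nodes lies in two consecutive blocks of $w$ nodes. By (F1) on these rectangles, such components together contribute $\lesssim w\,\mathcal E(\phi_S)$ to $|(I-\Pi)\phi_S|^2$.

For nodes $x,x'$ in a larger component $S'$, let $f=\delta_x-\delta_{x'}$. Then

$$\sum_S(\phi_S(x)-\phi_S(x'))^2=|Uf|^2\le\gamma f^TGf\le\gamma|S'|,$$

because $f^TGf$ is at most the effective resistance between $x$ and $x'$. Hence

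$$\|U\|_F^2\lesssim\sum_S\Big(1+\frac w{|S|}\Big)+\sum_{|S|>w}|S|^2.$$

The expected number of components of size $t$ is $\lesssim nq^2(1-q)^{t-1}$. Summing over $t$ gives

$$J\lesssim q+wq^2\log(1/q)+qw^2e^{-qw}\lesssim q\log^2(1/q).\qquad∎$$

### B. Disconnected Cells

Let $\ell=\lceil q^{-1}\sqrt{\log(1/q)}\rceil$ and $N\ge\ell$. Partition the torus into rectangles with sides between $\ell$ and $2\ell$, which we call *cells*. Keep only the links of the planar grid inside each cell.

**Theorem 3.** *For small $q$ and every $N\ge\ell$, the cell network has $J\lesssim q^2/\log(1/q)$.*

*Proof.* See Appendix B. ∎

The choice of $\ell$ balances two terms. Sharing the load among a few cells costs $\ell^{-2}$, while the isolated nodes add about $q^4\ell^2/\log^2\ell$.

## VI. A Lower Bound for All Networks

Next, we allow links between arbitrary pairs of nodes, and restrict only their number at each node.

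**Theorem 4.** *Fix $\Delta\ge1$, and let all constants depend on $\gamma$ and $\Delta$. For small $q$, every $N$, and every communication network with at most $\Delta$ links per node,*

$$J\gtrsim\frac{q^{\Delta/2}}{\log(1/q)}.$$

*Proof.* See Appendix C. ∎

**Corollary 2.** *For small $q$ and $N\ge\ell$, the minimum of $J$ over all networks with at most four links per node is of order $q^2/\log(1/q)$.*

*Proof.* Combine Theorem 3 with Theorem 4 for $\Delta=4$. ∎

Similarly, on the grids of Theorem 2, the Hilbert path is optimal up to logarithmic factors among networks with two links per node.

## VII. Conclusion

In this paper, we analyzed consensus-based frequency control on large homogeneous square grids with rare, independent link failures. With a full mesh, the expected cost decays only as $1/(4\log(1/q))$. Deleting links reduces it to order $q^2/\log(1/q)$, which is the best possible with four links per node.

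These results are asymptotic, and they concern the steady state of control (2) at fixed gains. We have not treated irregular grids, or controllers that change their rule after a failure, such as the repair in [1].

## References

[1] M. Parandehgheibi, K. Turitsyn and E. Modiano, "Distributed frequency control in power grids under limited communication," IEEE CDC, 2016. arXiv:1605.00947.

[2] C. Zhao, E. Mallada and F. Dörfler, "Distributed frequency control for stability and economic dispatch in power networks," ACC, 2015.

[3] F. Dörfler, J. W. Simpson-Porco and F. Bullo, "Breaking the hierarchy: Distributed control and economic optimality in microgrids," *IEEE Trans. Control Netw. Syst.* 3, 2016.

[4] J. Zhang and E. Modiano, "Joint frequency regulation and economic dispatch using limited communication," arXiv:1805.10516.

[5] J. Schiffer, F. Dörfler and E. Fridman, "Robustness of distributed averaging control in power systems: Time delays & dynamic communication topology," arXiv:1607.07743.

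[6] E. Weitenberg, C. De Persis and N. Monshizadeh, "Exponential convergence under distributed averaging integral frequency control," arXiv:1608.03798.

[7] E. Tegling and H. Sandberg, "Noise-induced limitations to the scalability of distributed integral control," arXiv:1802.03187.

[8] D. Witthaut and M. Timme, "Braess's paradox in oscillator networks, desynchronization and power outage," *New J. Phys.* 14, 2012.

[9] J. Rauch and M. Taylor, "Potential and scattering theory on wildly perturbed domains," *J. Funct. Anal.* 18, 1975.

[10] R. Figari, E. Orlandi and S. Teta, "The Laplacian in regions with many small obstacles: Fluctuations around the limit operator," *J. Stat. Phys.* 41, 1985.

[11] M. Aizenman, H. Kesten and C. M. Newman, "Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation," *Comm. Math. Phys.* 111, 1987.

[12] T. Hutchcroft, "Locality of the critical probability for transitive graphs of exponential growth," *Ann. Probab.* 48, 2020.

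## Appendix A. Proof of Theorem 1

By symmetry, $J=\mathbb E|u|^2$ for a step at $y=0$. Set

$$\rho=q^4,\qquad b=\lceil\Lambda^{1/4}\rho^{-1/2}\rceil,\qquad R=b\lceil\Lambda^5\rceil,\qquad d=\lceil\rho^{-1/8}\rceil.$$

Then $\rho R^2\asymp\Lambda^{21/2}$, and $R+12\le N$ for small $q$. Let $Q$ be a square of side $R$ centered at $0$, divided into *tiles* of side $b$. We also identify the nodes of $Q$ with those of the smaller torus $\mathbb T_R$.

### A. Failures Near the Load

Let $X$ contain each node of $Q$ independently with probability $\rho$. We claim that $X$ can be coupled with the failures so that the following event $\mathcal A$ has probability at least $1-\Lambda^{-10}$.

- **(A1)** $X$ is the set of isolated nodes of $Q$, and $Q\setminus X$ lies in one component.
- **(A2)** Distinct points of $X$ are more than $2d$ apart in $\mathbb T_R$.
- **(A3)** Every tile meets $X$, and $|X|\le2\rho R^2$.

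Condition (A2) fails with probability $\lesssim R^2d^2\rho^2$. Condition (A3) fails with probability $\lesssim\Lambda^{10}e^{-\sqrt\Lambda}$, by a union bound and Chernoff's inequality.

Let $X'$ be the set of isolated nodes of $Q$, and let $A$ be any set satisfying (A2) and (A3). All nodes of $A$ are isolated with probability $\rho^{|A|}$. Given this, each neighbor of $A$ is isolated with probability $q^3$, and each other node with probability $\rho$. Harris's inequality, that increasing events are positively correlated, gives

$$\mathbb P(X'=A)\ge\rho^{|A|}(1-\rho)^{R^2-|A|}(1-q^3)^{4|A|}\ge(1-8q^3\rho R^2)\,\mathbb P(X=A).$$

We take a maximal coupling of $X$ and $X'$.

Finally, suppose that two non-isolated nodes of $Q$ lie in different components. Enlarge $Q$ by six nodes on each side. Some *bond*, that is, a minimal edge cut, of the enlarged planar grid separates the two nodes and has failed entirely. This bond contains a link of $Q$ and forms a cycle in the planar dual.

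If it had at most five links, it could not reach the outer face. It would then surround a single node, and one of our two nodes would be isolated. Hence there is a dual walk of six distinct failed links that starts in $Q$. This has probability $\lesssim R^2q^6$. All the error probabilities above are $o(\Lambda^{-10})$, which proves the claim.

### B. Reduction to the Smaller Torus

Assume $\mathcal A$. Let $L'$ be the Laplacian of $\mathbb T_R$, and define

$$H'=L'+\gamma1_X,\qquad\theta'=H'^{-1}\delta_0,\qquad u'=\gamma1_X\theta'.$$

We extend functions on $Q$ by zero when needed, and show that

$$|u-u'|\lesssim\Lambda^{-1}.\tag{6}$$

Write $\|\phi\|_H^2=\phi^TH\phi$, define $\|\phi\|_{H'}$ likewise, and let $\|\phi\|_Q^2=\mathcal E_Q(\phi)+\gamma\sum_X\phi^2$. The last norm is bounded by each of the other two. By (F2) on each tile and (A3),

$$\sum_Q\phi^2\lesssim b^2\Big(\Lambda\,\mathcal E_Q(\phi)+\sum_X\phi^2\Big)\lesssim W\|\phi\|_Q^2,\qquad W=b^2\Lambda\le\Lambda^{-9}R^2.\tag{7}$$

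In the same way, $\phi(0)^2\lesssim\Lambda\|\phi\|_Q^2$. Since $\|\theta'\|_{H'}^2=\theta'(0)$, we get $\theta'(0)\lesssim\Lambda$.

Let $\chi$ be a tent function with $\chi(0)=1$ and slope $O(1/R)$ that vanishes on the boundary of $Q$ and outside it. The product rule and (7) give

$$\|\chi\phi\|_{H'}=\|\chi\phi\|_Q\le(1+K\Lambda^{-9/2})\|\phi\|_Q.\tag{8}$$

Now $\theta(0)=(\chi\theta)^TH'\theta'$. Thus, Cauchy–Schwarz and (8) yield

$$\theta(0)\le\theta'(0)+O(\Lambda^{-7/2}).\tag{9}$$

Next, let $\psi=\chi1_{Q\setminus X}$ and $\phi=\chi\theta'-a\psi$, where $a$ is chosen so that $\sum_{Q\setminus X}\phi=0$. By (A1), $\Pi\phi=1_X\chi\theta'$, and so $\|\phi\|_H=\|\phi\|_Q$.

To bound $a$, note that $e^{-tH'}$ is the transition matrix of a killed random walk, and that $H'\succeq c/W$ for some $c\gtrsim1$ by (7). Hence

$$\|\theta'\|_1\le\int_0^\infty\min\{1,Re^{-ct/W}\}\,dt\lesssim W\Lambda.$$

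As $\sum\psi\gtrsim R^2$, this gives $|a|\lesssim\Lambda^{-8}$. Also, $\|\psi\|_Q^2\lesssim1+|X|\lesssim\Lambda^{21/2}$. Together with (8), we obtain

$$\|\phi\|_H^2\le\theta'(0)+O(\Lambda^{-9/4}),\qquad\phi(0)=\theta'(0)+O(\Lambda^{-8}).$$

By (9) and (8), respectively,

$$\|\phi-\theta\|_H^2=\|\phi\|_H^2-2\phi(0)+\theta(0)\lesssim\Lambda^{-9/4},$$

$$\|\chi\theta'-\theta'\|_{H'}^2=\|\chi\theta'\|_{H'}^2-\theta'(0)\lesssim\Lambda^{-7/2}.$$

The left sides dominate $\gamma|1_X\chi\theta'-\Pi\theta|^2$ and $\gamma|1_X\chi\theta'-1_X\theta'|^2$. This proves (6).

### C. Solution on the Smaller Torus

Let $s=4\pi/\Lambda$, $m^2=\rho s$ and $Y=(L'+m^2)^{-1}\delta_0$. By (F4),

$$m^2|Y|^2=\frac1{4\pi}+O(\Lambda^{-4}),\qquad \epsilon:=1-s\big(r+(1-\rho)Y(0)\big)=O\Big(\frac{\log\Lambda}\Lambda\Big).$$

Our trial dispatch is $\tilde u=s1_XY$. Using $|Y(x)|\le Y(0)\lesssim1/s$, we have

$$\mathbb E|\tilde u|^2=sm^2|Y|^2=\frac{1+O(\Lambda^{-4})}\Lambda,\qquad\mathbb E|\tilde u|^4\le(\mathbb E|\tilde u|^2)^2+s^4\rho\sum Y^4\lesssim1.\tag{10}$$

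Define

$$\eta(x)=s\sum_zY(x-z)\,(1_X(z)-\rho)\,Y(z),\qquad\beta=1_X(Y-\eta)-r\tilde u.$$

By independence, $m^2\mathbb E|\eta|^2\le m^2s^2\rho|Y|^4\lesssim\Lambda^{-1}$.

Let $\zeta(x)$ be the sum defining $\eta(x)$ without the term $z=x$. It has mean zero and is independent of $1_X(x)$. For $x\in X$ we have $\beta(x)=\epsilon Y(x)-\zeta(x)$, so

$$\mathbb E|\beta|^2\le\epsilon^2\rho|Y|^2+s^2\rho^2|Y|^4\lesssim1.$$

Therefore $\sigma=\Lambda^{-1/2}|\beta|+m|\eta|$ satisfies $\mathbb E\sigma^2\lesssim\Lambda^{-1}$.

Now assume $\mathcal A$, and let $e=\theta'-(Y-\eta)$ and $v=u'-\tilde u$. Since $(L'+m^2)\eta=\tilde u-m^2Y$, these errors satisfy

$$L'e=-v-m^2\eta,\qquad rv=1_Xe+\beta.\tag{11}$$

As $v$ is supported on $X$, it follows that

$$E^2:=e^TL'e+r|v|^2=v^T\beta-m^2\eta^Te.\tag{12}$$

Let $\Psi=\sum_{x\in X}v(x)\psi_x$, with $\psi_x$ from (F3) on $\mathbb T_R$. By (A2),

$$\Psi^Tv=|v|^2,\qquad\Psi^TL'\Psi\lesssim|v|^2/\Lambda,\qquad|\Psi|\lesssim d|v|.$$

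Multiply the first equation of (11) by $\Psi^T$. Since $dm\le\Lambda^{-1/2}$, we obtain

$$|v|\lesssim\Lambda^{-1/2}(E+\sigma).\tag{13}$$

The second equation of (11) gives $|1_Xe|\lesssim E+\Lambda^{1/2}\sigma$. Since $m^2b^2\lesssim\Lambda^{-1/2}$, the first inequality of (7) gives

$$m|e|\lesssim\Lambda^{1/4}(E+\sigma).$$

Substituting these two bounds in (12) yields $E^2\lesssim\Lambda^{1/4}\sigma(E+\sigma)$, so $E\lesssim\Lambda^{1/4}\sigma$. By (13), $|v|\lesssim\Lambda^{-1/4}\sigma$. Combining this with (6), we get

$$\mathbb E\big[|u-\tilde u|^2;\mathcal A\big]\lesssim\Lambda^{-3/2}.\tag{14}$$

### D. The Exceptional Event

Let $\tau$ be the distance from $0$ to the nearest isolated node, with $\tau=N$ if there is none. By (3) and (4), applied to a component, $|u|^2\lesssim\log(2+\tau)$.

For $1\le t<N$, the ball of radius $t$ contains $\gtrsim t^2$ pairwise nonadjacent nodes, and these are isolated independently. Thus $\mathbb P(\tau>t)\le e^{-c\rho t^2}$ for an absolute constant $c>0$, and $\mathbb E|u|^4\lesssim\Lambda^2$.

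By Cauchy–Schwarz and (10), the complement of $\mathcal A$ contributes $O(\Lambda^{-4})$ to $\mathbb E|u-\tilde u|^2$. Hence (10) and (14) give $\sqrt J=\Lambda^{-1/2}+O(\Lambda^{-3/4})$. ∎

## Appendix B. Proof of Theorem 3

### A. Cells Without Failures

Let $k_0\le n/\ell^2$ be the number of cells. Let $P$ average over each cell, and let $G_0=(L+\gamma P)^{-1}$. We claim that

$$\|G_0\|\lesssim\ell^2,\qquad\|G_0P\|\lesssim1,\qquad|G_0(I-P)\delta_x|\lesssim\ell\ \text{ for all }x.\tag{15}$$

By (F1), $|\phi|^2\lesssim|P\phi|^2+\ell^2\mathcal E(\phi)$. This gives the first bound.

For the second, take a unit vector $f=Pf$ and apply (5) with $P$ in place of $\Pi$. As a trial function, multiply $f$ by a tent that has mean one on each cell and vanishes on its boundary. The minimum is then $\lesssim\ell^{-2}$. So $\phi=\gamma G_0f$ has $\mathcal E(\phi)\lesssim\ell^{-2}$ and $|P\phi|\lesssim1$, which gives $|\phi|\lesssim1$.

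For the third, the matrix $G_0(L+\ell^{-2})=I-\gamma G_0P+\ell^{-2}G_0$ has norm $\lesssim1$. By (F4), $|G_0\delta_x|\lesssim|(L+\ell^{-2})^{-1}\delta_x|\lesssim\ell$. Also $|G_0P\delta_x|\lesssim1$, and the claim follows.

### B. Effect of the Failures

Every component lies in a cell, so $Z=\Pi-P$ is an orthogonal projection. Let $\Gamma=ZG_0Z$, acting on the range of $Z$, have orthonormal eigenvectors $f_i$ and eigenvalues $g_i$. The identity $G=G_0-\gamma G_0ZG$ gives

$$(r+\Gamma)ZU=ZG_0,\qquad PU=\gamma PG_0(I-ZU).$$

Since $P$ has rank $k_0$, (15) implies

$$\|U\|_F^2\lesssim k_0+\|ZU\|_F^2=k_0+\sum_i\frac{|G_0f_i|^2}{(r+g_i)^2}.\tag{16}$$

Moreover, $|G_0f_i|^2\le\|G_0\|g_i$. Thus each term of the sum is $\lesssim\ell^2$.

Call a node *minor* if some entirely failed bond of its cell has this node on a side containing at most half of the cell. Let $\nu$ be the number of minor nodes. The other nodes of each cell lie in one component, so $Z$ has rank at most $\nu$. We claim that

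$$\sum_i|G_0f_i|^2=\|G_0Z\|_F^2\lesssim\ell^2\nu.\tag{17}$$

Let $f$ be in the range of $Z$. In each cell with at most half of its nodes minor, subtract from $f$ its common value on the non-minor nodes. Leave $f$ unchanged in the other cells. This defines a linear map $f\mapsto f'$ with $f=(I-P)f'$ and $|f'|^2\le2|f|^2$. The vectors $f'$ are supported on a fixed set of at most $2\nu$ nodes. Hence (17) follows from the third bound in (15).

Call an isolated node *lone* if no other isolated node is within distance $5\ell$. Lone nodes are minor; let $\nu_1$ be their number. For coefficients $a_x$ on the lone nodes, define

$$z=\sum a_x(I-P)\delta_x,\qquad\Psi=\sum a_x\psi_x,$$

where $\psi_x$ comes from (F3) with $d=\lceil\ell^{1/4}\rceil$. The vector $z$ lies in the range of $Z$, and $|z|\le|a|$. No cell or line meets two of the supports. Therefore $\Psi^Tz\ge|a|^2/2$, and

$$\Psi^T(L+\gamma P)\Psi\lesssim|a|^2\Big(\frac1{\log\ell}+\frac{d^4}{\ell^2}\Big)\lesssim\frac{|a|^2}{\log\ell}.$$

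Cauchy–Schwarz gives $z^TG_0z\gtrsim|a|^2\log\ell$. By the min–max principle, at least $\nu_1$ of the eigenvalues $g_i$ are $\gtrsim\log\ell$. There are at most $\nu-\nu_1$ others. From (16) and (17),

$$\|U\|_F^2\lesssim k_0+\frac{\ell^2\nu}{\log^2\ell}+\ell^2(\nu-\nu_1).\tag{18}$$

### C. Counting the Minor Nodes

Corner, boundary and interior nodes of a cell have two, three and four links. So the expected number of isolated nodes in a cell is

$$\lesssim q^2+\ell q^3+\ell^2q^4\lesssim\mu:=q^2\log(1/q).$$

Two nodes that share no link are isolated independently. If they share a link, isolating the second requires at least one further failure. Thus the expected number of isolated nodes in a cell that are not lone is $\lesssim\mu^2+q\mu$.

A minor node that is not isolated lies on the smaller side of a failed bond, and this side has at least two nodes. By planar duality, the number of such bonds with $j$ links is:

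- zero for $j\le2$;
- $O(1)$ for $j=3$, since they must be at a corner;
- $O(\ell)$ for $j=4,5$, since they must reach the boundary;
- $O(\ell^23^j)$ for $j\ge6$.

The smaller side has $O(j^2)$ nodes. Hence the expected number of these minor nodes in a cell is $\lesssim q^3+\ell q^4+\ell^2q^6\lesssim q\mu$.

We conclude that $\mathbb E\nu\lesssim k_0\mu$ and $\mathbb E(\nu-\nu_1)\lesssim k_0q\mu$. By (18),

$$J\lesssim\ell^{-2}+\frac\mu{\log^2\ell}+q\mu\lesssim\frac{q^2}{\log(1/q)}.\qquad∎$$

## Appendix C. Proof of Theorem 4

Let $\rho=q^\Delta$. We may assume that $J\le\sqrt\rho$. In this appendix, neighbors are taken in the communication network before any failures.

Let $A_x$ be the event that, after all links at $x$ are also removed, the neighbors of $x$ lie in one component. This event depends only on the links not at $x$. We consider two cases.

### A. Case I: $\sum_x\mathbb P(A_x)\ge n/2$

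For a component $S$, let $\lambda(S)=|G1_S|^2/|S|$, so that $\|U\|_F^2=\gamma^2\sum_S\lambda(S)$.

Fix $x$ and the states of the links not at $x$. We use the superscript $+$ when all links at $x$ survive, and $-$ when they all fail. Let $\theta=G^+\delta_x$, $u=\gamma\Pi^+\theta$ and $j_x=|u|^2$.

For small $q$, all links at $x$ survive with probability at least $1/2$. Hence $\sum_x\mathbb Ej_x\le2nJ$, and Markov's inequality gives

$$\sum_x\mathbb P(A_x,\ j_x\le8J)\ge n/4.\tag{19}$$

Assume that the event in (19) holds.

First, we show that $\theta$ has a large norm. For $1\le t\le N$, a smooth bump $\varphi$ of width $t$ with $\varphi(x)=1$ has $|\varphi|\le Kt$ and $|L\varphi|\le K/t$, for some $K\ge1$. By (3),

$$1=\varphi^T(L\theta+u)\le K|\theta|/t+Kt\sqrt{j_x}.$$

Take $t=1/(2K\sqrt{j_x})$, which lies in $[1,N]$ because $1/n\le j_x\le8\sqrt\rho$. This gives $|\theta|\gtrsim J^{-1/2}$.

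Second, apply (4) to a square of side $t=\min\{N,\lceil|\theta|\rceil\}$ containing $x$. The average of $\theta$ on this square has absolute value at most $1$ if $t<N$, and equals $r/n$ if $t=N$. Thus $\theta(x)\lesssim\log(2+|\theta|)$.

Third, let $S$ be the component of the neighbors of $x$ in the configuration $-$. If $x$ has no neighbors, omit the terms with $S$ below. The two configurations differ only in whether $x$ is joined to $S$, so

$$H^-\theta=\delta_x+\gamma a\Big(\delta_x-\frac{1_S}{|S|}\Big),\qquad a=\theta(x)-ru(x).$$

Here $|a|\lesssim\log(2+|\theta|)$. Applying $G^-$, and using that $t/\log(2+t)$ is increasing, we obtain

$$\lambda^-(\{x\})+\frac{\lambda^-(S)}{|S|}\gtrsim\frac{|\theta|^2}{\log^2(2+|\theta|)}\gtrsim\frac1{J\log^2(1/J)}.\tag{20}$$

In the actual configuration, sum the left side of (20) over all isolated nodes $x$ for which the event in (19) holds. A component $S$ has at most $\Delta|S|$ neighbors, so this sum is at most $(1+\Delta)\sum_S\lambda(S)$. Each $x$ is isolated with probability at least $\rho$, independently of the links not at $x$. Taking expectations and using (19) gives

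$$J\gtrsim\frac\rho{J\log^2(1/J)}.$$

Therefore $J\gtrsim\sqrt\rho/\log(1/\rho)$.

### B. Case II: $\sum_x\mathbb P(A_x^c)>n/2$

Let $\kappa n$ be the expected number of components. Since $H\preceq(8+\gamma)I$, we have

$$\|U\|_F^2\ge\|\gamma\Pi G\Pi\|_F^2\gtrsim\operatorname{rank}\Pi.$$

Hence $J\gtrsim\kappa$, and it is enough to bound $\kappa$ from below.

Color the network properly with $\Delta+1$ colors. This yields a set $I$ of pairwise nonadjacent nodes, each with $\mathbb P(A_x^c)>0$, such that $\sum_{x\in I}\mathbb P(A_x^c)\gtrsim n$. Let $\mathcal N_x$ consist of $x$ and its neighbors, and let $n_x$ be the number of components that meet $\mathcal N_x$.

On $A_x^c$, removing the links at $x$ leaves its neighbors in at least two components. One of these receives at most $\Delta/2$ of the links at $x$. There are at most $2^\Delta$ possibilities for this set of links. So we can fix a nonempty set $T_x$ of at most $\Delta/2$ links at $x$ with

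$$\mathbb P(n_x\ge2\mid F_x)\ge2^{-\Delta}\,\mathbb P(A_x^c),$$

where $F_x$ is the event that the failed links at $x$ are exactly $T_x$. Let $O_x$ be the event that no link at $x$ fails, and define

$$h_x=\frac{1_{F_x}}{\mathbb P(F_x)}-\frac{1_{O_x}}{\mathbb P(O_x)}.$$

For $x\in I$, these variables are independent, with mean zero and variance $\lesssim\rho^{-1/2}$. Since $n_x=1$ on $O_x$, we have $\mathbb E[h_xn_x]\ge2^{-\Delta}\mathbb P(A_x^c)$.

Let $h(S)$ be the sum of $h_x$ over those $x\in I$ for which $\mathcal N_x$ meets $S$. Let $S_y$ be the component of $y$. Then

$$n\lesssim\mathbb E\sum_{x\in I}h_xn_x=\mathbb E\sum_Sh(S)\le\sum_y\mathbb E\frac{|h(S_y)|}{|S_y|}.\tag{21}$$

Explore $S_y$ one node at a time. When processing a node $z$, reveal all links at each $x\in I$ with $z\in\mathcal N_x$, unless $x$ has been treated already. Then reveal the remaining links at $z$.

The links at distinct nodes of $I$ are disjoint. So the running sum of the revealed $h_x$ is a martingale, and it ends at $h(S_y)$ after at most $(\Delta+1)|S_y|$ steps. Doob's $L^2$ inequality gives

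$$\mathbb E\big[h(S_y)^2;\ |S_y|\le t\big]\lesssim t\rho^{-1/2}.\tag{22}$$

Let $\kappa_in$ be the expected number of components with size in $[2^i,2^{i+1})$. By Cauchy–Schwarz and (22), these components contribute $\lesssim n\rho^{-1/4}\sqrt{\kappa_i}$ to the right side of (21).

We have $\sum_i\kappa_i=\kappa$ and $\kappa_i\le2^{-i}$. Splitting the sum at $2^i=1/\rho$ gives

$$\rho^{1/4}\lesssim\sum_i\sqrt{\kappa_i}\lesssim\sqrt{\kappa\log(1/\rho)}+\sqrt\rho.$$

For small $q$, it follows that $J\gtrsim\kappa\gtrsim\sqrt\rho/\log(1/\rho)$. Since $\rho=q^\Delta$, the theorem holds in both cases. ∎
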